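\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bbS}{\mathbb{S}}

\title{When Does Maximizing Welfare Give EF1?\\
A Dichotomy for Closed Classes of Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing Nash welfare yields envy-freeness up to one item (EF1) for additive
valuations and, as Benabbou, Chakraborty, Igarashi and Zick showed, for scaled
matroid rank valuations. We prove a converse. Call a class of monotone
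valuations \emph{closed} if it is preserved by renaming items, deleting items,
adding worthless items, and taking the direct sum of a valuation with itself.
Every closed class of submodular valuations either lies inside one of the two
known classes, or contains two-agent instances in which every Nash-optimal
allocation leaves envy of $\Omega(m)$ items, where $m$ is the number of items.
When values are rational, changing the objective does not help: the same
lower bound holds for every linear order on utility vectors that respects
Pareto dominance, with no assumption of symmetry, concavity or continuity.
For closed subadditive classes, we show that the condition for EF1 is the same
except that the matroid exchange axiom is required only for disjoint sets. For
closed classes of arbitrary monotone valuations that are also closed under
contraction, the two known classes are again the only maximal ones. Finally, we
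give a condition on a profile of submodular valuations that contains both known
positive results. It holds exactly when Nash welfare yields EF1 in all
instances assembled from minors of that profile.
\end{abstract}

\section{Introduction}\label{sec:intro}
Imagine a housing authority that must divide flats among several communities,
and must announce beforehand how it will do so. The simplest announcement is an
objective: the authority will maximize the product of the communities'
utilities, or the utility of the worst-off community, or some index of
equality. Such an objective sees only what each community thinks of its own
flats. Complaints, however, arise from what each community thinks of the flats
given to the others. For which preferences can an objective of the first kind
prevent complaints of the second?

With indivisible items, the standard goal is \emph{envy-freeness up to one item}
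(EF1) \cite{Budish,Lipton}. Two well-known theorems say that an objective can
deliver it. Caragiannis et al.\ \cite{CKM} proved that an allocation of
\emph{maximum Nash welfare} (MNW) is EF1 when valuations are additive. Benabbou
et al.\ \cite{BCIZ} proved the same for \emph{matroid rank} valuations, once
items that are useless to their holders have been removed, and extended this to
matroid rank functions multiplied by agent-specific constants. They presented
theirs as the first class outside the additive one known to have this property,
and asked how far their findings extend.

The two classes are general in different ways. An additive agent may value
items differently, but no item substitutes for another. A matroid rank agent
may have an intricate pattern of substitution, but all useful items are worth
the same to her. Applications tend to have both features. Individual
counterexamples for MNW are known \cite{CKM,CVZ}, but they leave room for other
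well-behaved classes, for better objectives, and for guarantees that allow a
few more items of envy. Under mild closure assumptions, we rule out all three
possibilities for rational-valued submodular valuations.

\subsection{Our Contributions}\label{sec:contrib}
A class of valuations is \emph{closed} if it is preserved by renaming items,
deleting items, adding worthless items, and taking the direct sum of a
valuation with itself. A \emph{welfare ordering} is any linear order on utility
vectors that respects Pareto dominance. Our positive results hold for any
number of agents, and our negative results need only two
(see also Table~\ref{tab:summary}).

\begin{enumerate}[label=(\alph*)]
\item In a closed class of submodular valuations, MNW yields EF1 if and only if
all members are additive or all members are scaled matroid rank functions. In
every other such class, MNW can leave envy of $\Omega(m)$ items. If values are
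rational, so can \emph{every} welfare ordering (Theorem~\ref{thm:main}).

\item For a fixed profile of submodular valuations, we characterize when MNW
yields EF1 in all instances assembled from minors of that profile
(Theorem~\ref{thm:profile}). No renaming of items is involved. Roughly,
substitution must be all-or-nothing, and may affect only those items for which
the agent has the least comparative advantage. The positive direction contains
the MNW theorems of \cite{CKM} and \cite{BCIZ}.

\item In a closed class of subadditive valuations, MNW yields EF1 if and only if
all members are additive or all are scaled rank functions of set systems that
satisfy the matroid exchange axiom for \emph{disjoint} sets. These functions
need not be submodular. If values are rational, no welfare ordering yields EF1
on any other closed subadditive class (Theorem~\ref{thm:subadd}).

\item For closed classes of arbitrary monotone valuations that are also closed
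under contraction, the condition in (a) is again exact. If it fails, MNW does
not bound envy by any constant number of items, and for rational values neither
does any welfare ordering (Theorem~\ref{thm:monotone}).
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Closed class & MNW is EF1 iff the class & Otherwise, & Otherwise, every\\
 & is additive or \dots & MNW & welfare ordering\\
\midrule
submodular & scaled matroid rank & $\Omega(m)$ & $\Omega(m)$\\
subadditive & disjoint-exchange rank & $\Omega(m)$ & at least $2$\\
monotone, with contraction & scaled matroid rank & $\Omega(\sqrt m)$ & unbounded\\
\bottomrule
\end{tabular}
\caption{The last two columns give lower bounds on the worst-case number of
items that must be removed to eliminate envy. The last column assumes rational
values.\label{tab:summary}}
\end{table}

Most of the lower bounds come from one obstruction: a utilitarian optimal
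allocation in which an agent values the other's bundle more than its owner
does. The agent need not be envious in that allocation. We show that the
obstruction can nevertheless be amplified into linear envy
(Lemma~\ref{lem:amplify}), and then determine which classes avoid it.
Complementarities require a separate argument, in which the choices that an
ordering must make in three instances contradict one another.

\subsection{Related Work}\label{sec:related}
\subsubsection{Welfare Objectives for Additive Valuations}
Suksompong \cite{Suk} showed that, for additive valuations, MNW is the only
additive welfarist rule that guarantees EF1. Yuen and Suksompong \cite{YS}
extended this to non-additive welfare functions, and Celine et al.\ \cite{CSY}
studied subclasses of additive valuations. These papers fix the valuations and
characterize the objective. We characterize the valuations for which a suitable
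objective exists at all.

\subsubsection{Matroid Rank Valuations and Beyond}
Babaioff et al.\ \cite{BEF}, independently of \cite{BCIZ}, obtained fair and
efficient allocations for matroid rank valuations, and Viswanathan and Zick
\cite{VZ} optimize a broad family of objectives on this class. The negative
results closest to ours concern particular objectives on particular classes.
MNW can violate EF1 for submodular valuations \cite{CKM}. Both MNW and leximin
can violate it for bivalued submodular valuations \cite{CVZ}. Under gross
substitutes, EF1 can cost a factor approaching $e^{1/e}$ in Nash welfare
\cite{BS}.

Mackenzie and Suzuki \cite{MS} and Chandramouleeswaran and Nimbhorkar \cite{CN}
recently showed that EF1 and Pareto optimality are incompatible for general
submodular valuations. This rules out every welfare ordering on the full
submodular class, but not on subclasses that avoid their examples. Mackenzie
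and Suzuki also prove that some leximin allocation is EF1 when agents have
weighted matroid rank valuations with \emph{common} item weights. That setting
is preserved neither by renaming nor by contraction, so it is consistent with
our results.

\subsubsection{Other Related Work}
Our theorems are maximal domain results in the spirit of Gul and Stacchetti
\cite{GS}. To handle arbitrary orderings, we adapt Nash's device \cite{Nash} of
enclosing a feasible set in a triangle on which the choice is already known.
Our positive results adapt the single-item transfer arguments of \cite{CKM}
and \cite{BCIZ}.

\section{Model and definitions}\label{sec:model}
An instance consists of agents $1,\dots,n$, a set $O$ of $m$ items, and a
\emph{valuation} $v_i:2^O\to\R_+$ for each agent. Throughout, valuations are
monotone and satisfy $v_i(\emptyset)=0$. We write $S+o$, $S-o$ and $v_i(o)$ for
$S\cup\{o\}$, $S\setminus\{o\}$ and $v_i(\{o\})$. The \emph{marginal gain} of
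$o\notin S$ is $\Delta_i(S;o)=v_i(S+o)-v_i(S)$. An item is \emph{null} for an
agent if all its marginal gains are zero.

An \emph{allocation} $A$ consists of disjoint bundles $A_1,\dots,A_n$; items may
be withheld. Its \emph{utility vector} is $(v_1(A_1),\dots,v_n(A_n))$, and
vectors arising in this way are \emph{feasible}. As in \cite{BCIZ}, a bundle $S$
is \emph{clean} for $v$ if $v(S-o)<v(S)$ for every $o\in S$, and an allocation
is clean if each bundle is clean for its holder. Every bundle has a clean subset
of the same value, so every feasible vector comes from a clean allocation.

\subsection{Fairness and Welfare Criteria}
The \emph{envy} of $i$ towards $j$ is $v_i(A_j)-v_i(A_i)$. An allocation is
\emph{EF$k$} if for all $i,j$ there is a set $D\subseteq A_j$ with $|D|\le k$
and $v_i(A_i)\ge v_i(A_j\setminus D)$. If all marginal gains are at most $\mu$,
then envy in an EF$k$ allocation is at most $k\mu$.

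An allocation is \emph{utilitarian optimal} if it maximizes the sum of
utilities. It is \emph{MNW} if it maximizes the number of agents with positive
utility and, subject to this, the product of the positive utilities. It is
\emph{leximin} if its utilities, sorted in increasing order, are
lexicographically largest.

A \emph{welfare ordering} is a linear order $\succ$ on $\R_+^2$ such that
$z\succ z'$ whenever $z\ge z'$ coordinatewise and $z\ne z'$. An allocation of a
two-agent instance is \emph{$\succ$-optimal} if its utility vector is the
greatest feasible one. MNW, leximin and all non-decreasing welfare functions
become welfare orderings once ties are broken lexicographically. Lower bounds
for two agents carry over to orderings on $\R_+^n$ by adding agents for whom all
items are null.

An ordering \emph{guarantees EF$k$} on a family of instances if every two-agent
instance in the family has \emph{some} $\succ$-optimal allocation that is EF$k$.
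It has \emph{linear envy} on the family if, for some $\kappa>0$, the family
contains two-agent instances with arbitrarily large $m$ in which \emph{no}
$\succ$-optimal allocation is EF$\lfloor\kappa m\rfloor$. We say that MNW has
linear envy if the same holds for MNW allocations, however ties are broken.

\subsection{Classes of Valuations}
A valuation $v$ is \emph{additive} if $v(S)=\sum_{o\in S}v(o)$ for all $S$. It
is \emph{submodular} if the marginal gain of each item does not increase as the
bundle grows, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.
A \emph{scaled matroid rank} valuation is a submodular valuation whose marginal
gains all lie in $\{0,\lambda\}$ for some $\lambda>0$. Equivalently, it is
$\lambda$ times the rank function of a matroid \cite{Oxley}. The scale may
differ between valuations; these are the submodular valuations with subjective
binary gains of \cite[Appendix~B]{BCIZ}.

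The \emph{direct sum} of valuations $u$ and $w$ on disjoint item sets $X$ and
$Y$ is $S\mapsto u(S\cap X)+w(S\cap Y)$. The \emph{contraction} of $v$ by $Z$ is
$S\mapsto v(S\cup Z)-v(Z)$, defined on the items outside $Z$; it describes an
agent who already owns $Z$. A \emph{minor} is a restriction of a contraction.

A \emph{class} $\calV$ is a set of valuations, each on a finite item set. The
instances of $\calV$ are those whose valuations all belong to $\calV$. The class
is \emph{rational} if its members take rational values. It is \emph{closed} if it
is preserved by
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item renaming the items;
\item restricting to a subset of the items, and adding null items;
\item taking the direct sum of a valuation with a disjoint copy of itself.
\end{enumerate}
Thus, if $u$ lies in a closed class, so does every valuation \emph{built from}
$u$: a direct sum of renamed restrictions of $u$, together with null items.

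The additive, scaled matroid rank, assignment (OXS), gross substitutes,
coverage, submodular and subadditive classes are all closed. An assumption such
as (C3) is needed to exclude degenerate examples. For unit-demand valuations,
for instance, clean bundles have at most one item, so every clean allocation
is EF1.

\section{Submodular valuations}\label{sec:submod}
The main result of this section is the following dichotomy.

\begin{theorem}\label{thm:main}
Let $\calV$ be a closed class of submodular valuations.
\begin{enumerate}[label=(\roman*)]
\item If all members of $\calV$ are additive, or all are scaled matroid rank
valuations, then every clean MNW allocation in every instance of $\calV$ is EF1.
\item Otherwise, MNW has linear envy on $\calV$. If $\calV$ is rational, then so
does every welfare ordering.
\end{enumerate}
\end{theorem}

We begin with an example of why utilities alone may not reveal which
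allocations are fair.

\begin{example}\label{ex:frontier}
Let the two agents be groups with assignment valuations: a group values a bundle
at the maximum weight of a matching between its members and the items. Take $t$
disjoint copies of each of the following pieces, with all other weights zero.
\begin{enumerate}[itemsep=0pt]
\item Two items, both of weight $2$ for one member of group $1$, and both of
weight $1$ for two members of group $2$.
\item One item, of weight $1$ for a member of group $1$ and weight $2$ for a
member of group $2$.
\item Two items, both of weight $2$ for one member of group $1$, and both of
weight $1$ for one member of group $2$.
\end{enumerate}
In a Pareto optimal allocation, say that $i$ pieces of the first kind go entirely
to group $2$ and $j$ pieces of the second kind go to group $1$. All other
two-item pieces are split, so the utility vector is $(4t-2i+j,\;4t+i-2j)$. Hence
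the Pareto frontier is symmetric. Moreover $\min\{i,j\}=0$, since decreasing both
numbers helps both groups. If group $2$ has at least the utility of group $1$,
then $i\ge j$, so $j=0$. In that case group $1$ has utility at most $4t$ and
values the other bundle at $5t$.

Exchanging the groups gives a second instance with the same frontier. Whichever
point of the frontier is chosen, it causes envy at least $t$ in one of the two
instances. \hfill$\blacksquare$
\end{example}

An arbitrary closed class need not contain such convenient pieces. We next
isolate a weaker structure that suffices against welfare orderings.

\subsection{From a Small Obstruction to Linear Envy}\label{sec:amplify}
Let $G$ be a two-agent instance with valuations $g_1,g_2$. Call an allocation of
$G$ \emph{distinguished} if it is utilitarian optimal and, subject to this,
maximizes the utility of agent $2$. We call $G$ a \emph{seed} if
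\[
g_1(B_2)>g_2(B_2)\qquad\text{for every distinguished allocation }B.
\]
An \emph{extension} of $G$ consists of disjoint copies of $G$, with valuations
added across copies, and any number of extra items of two kinds. A \emph{shared}
item adds $1$ to the value of any bundle for both agents. A \emph{private} item
adds $1$ for agent $1$ and is null for agent $2$.

\begin{lemma}[Amplification]\label{lem:amplify}
Let $G$ be a seed and let $c,b>0$. Let $\calF$ be the family of extensions of
$G$, with agent $1$'s valuation multiplied by $c$ and agent $2$'s by $b$. Then MNW
has linear envy on $\calF$. If $g_1$ and $g_2$ are rational-valued, then so does
every welfare ordering.
\end{lemma}

\begin{proof}
We may assume $c=b=1$. Indeed, rescaling does not affect EF$k$, does not affect
MNW when a positive product is feasible (as it will be), and turns a welfare
ordering into another welfare ordering.

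Let $(x_0,y_0)$ be the utility vector of the distinguished allocations, and let
$\sigma=x_0+y_0$. For an allocation $B$ of $G$, put
\[
\ell(B)=\bigl(y_0-g_2(B_2)\bigr)+M\bigl(\sigma-g_1(B_1)-g_2(B_2)\bigr).
\]
Since $G$ has finitely many allocations, we can fix $M>0$ so that $\ell(B)>0$
whenever $B$ is not distinguished; for distinguished $B$ we have $\ell(B)=0$. As
$G$ is a seed, there are then constants $\eta,M'>0$ such that
\begin{equation}\label{eq:seed}
g_1(B_2)-g_2(B_2)\ \ge\ \eta-M'\ell(B)\qquad\text{for every allocation $B$ of $G$.}
\end{equation}
Set $\varepsilon=\eta/\bigl(2+2M'(2+M)\bigr)$. In what follows, $t$ is a large
integer and implicit constants depend only on $G$.

\smallskip
\emph{The test instance.} Let $I_t$ be the extension with $t$ copies of $G$,
$r=\lceil tx_0+2\varepsilon t\rceil$ shared items, and $r'=\lceil ty_0\rceil$
private items. Its maximum total utility is $W=t\sigma+r+r'$. Put $Y=ty_0+r$, so
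that
\begin{equation}\label{eq:Y}
\bigl|\,Y-W/2-\varepsilon t\,\bigr|\le 1/2 .
\end{equation}
Let $A$ be an allocation of $I_t$ with utility vector $(x,y)$. The extra items
contribute non-negative amounts to each of $v_1(A_2)-y$, $Y-y$ and $W-x-y$.
Summing \eqref{eq:seed} over the copies of $G$ therefore gives
\[
v_1(A_2)-y\ \ge\ \eta t-M'\bigl[(Y-y)+M(W-x-y)\bigr].
\]
Call $(x,y)$ \emph{central} if both coordinates are within $\varepsilon t/2$ of
$W/2$. For a central vector and large $t$, we have $Y-y\le2\varepsilon t$,
$W-x-y\le\varepsilon t$ and $x-y\le\varepsilon t$. Hence
\[
v_1(A_2)-x\ \ge\ \eta t-\varepsilon t\bigl(1+M'(2+M)\bigr)=\eta t/2 .
\]
Marginal gains are $O(1)$ and $I_t$ has $m=\Theta(t)$ items. So in every
allocation of $I_t$ with a central vector, eliminating envy requires removing
$\Omega(m)$ items.

\smallskip
\emph{Nash welfare.} Use a distinguished allocation in each copy, give the private
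items to agent $1$, and divide the shared items. This yields vectors with sum $W$
and second coordinate $Y,Y-1,\dots,Y-r$. By \eqref{eq:Y} and
$r\ge2\varepsilon t$, one of them has coordinates differing by at most $1$. The
vector $(x,y)$ of any MNW allocation thus satisfies
\[
(x+y)^2-(x-y)^2=4xy\ge W^2-1 .
\]
Since $x+y\le W$, this gives $|x-y|\le1$ and $x+y\ge W-1$. So $(x,y)$ is central.

\smallskip
\emph{An arbitrary ordering.} Let $q$ be a common denominator of the values of
$g_1$ and $g_2$, and let $R$ be the number of feasible vectors of $G$. Put
$t_0=qR$, and let $t$ be a large multiple of $q$. Let $J_t$ be the extension with
$t_0$ copies of $G$, $W-t_0\sigma$ shared items, and no private items. It also
has $\Theta(t)$ items. We compare the feasible vectors of $I_t$ and $J_t$.

First, \emph{every feasible vector of $I_t$ is feasible in $J_t$.} Fix an
allocation of $I_t$. While more than $t_0$ copies of $G$ remain, some $q$ of them
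have the same utility vector; set these aside. Exactly $t_0$ copies remain at the
end. The copies set aside, together with the extra items, contribute a vector of
non-negative integers with sum at most $W-t_0\sigma$. The shared items of $J_t$
can reproduce this contribution.

Second, \emph{if an allocation of $J_t$ assigns all shared items and has a central
vector $(x,y)$, then $(x,y)$ is feasible in $I_t$.} Let $y_1$ be agent $2$'s
utility from the $t_0$ copies in $J_t$. In $I_t$, allocate $t_0$ copies in the
same way, use distinguished allocations in the other copies, and give the private
items to agent $1$. Give agent $2$ exactly
\[
j=(y-y_1)-(t-t_0)y_0=r-(Y-y)+O(1)
\]
shared items, and give the rest to agent $1$. The number $j$ is an integer. It
lies between $0$ and $r$ for large $t$, because
$\varepsilon t/2-1/2\le Y-y\le3\varepsilon t/2+1/2$ and $r\ge2\varepsilon t$.
Agent $2$ now has utility $y$, and the total utility is the same as in $J_t$, as
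required.

Let $z=(x,y)$ be the $\succ$-greatest feasible vector of $J_t$. It is not Pareto
dominated, so every allocation realizing it assigns all shared items. If $z$ is
central, the two claims show that $z$ is also the greatest feasible vector of
$I_t$, and we are done. If $z$ is not central, then $x+y=W-O(1)$ implies
$|x-y|\ge\varepsilon t-O(1)$. In every $\succ$-optimal allocation of $J_t$, one
agent then has $\varepsilon t-O(1)$ fewer shared items than the other, and so has
envy at least $\varepsilon t-O(1)$. Again $\Omega(m)$ items must be removed.
\end{proof}

\subsection{A Characterization for a Fixed Profile}\label{sec:profile}
Before turning to classes, we treat a setting in which agents and items keep
their identities. Fix submodular valuations $v_1,\dots,v_n$ on $O$. An instance
is \emph{derived} from this profile if its items are copies of items of $O$, and
each agent $i$'s valuation is a direct sum of minors of $v_i$, together with null
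items. Within a summand, each copy plays the role of its original. The original
instance is one example.

An item $o\in O$ is \emph{contested} by $i$ and $j$ if $v_i(o)>0$ and $v_j(o)>0$.
We call the profile \emph{aligned} if the following holds for all $i\ne j$, every
item $o$ contested by $i$ and $j$, and every $S\subseteq O-o$:
\begin{quote}
if $\Delta_i(S;o)<v_i(o)$, then $\Delta_i(S;o)=0$, and $o$ minimizes the ratio
$v_i(\cdot)/v_j(\cdot)$ among the items contested by $i$ and $j$.
\end{quote}
Additive profiles are aligned because the premise never holds. Scaled matroid
rank profiles are aligned because marginal gains are all-or-nothing and the ratio
is constant. The latter reason also applies when the items are partitioned into
categories $O_k$ with public weights $\omega_k>0$, and
$v_i(S)=\lambda_i\sum_k\omega_k\,r_{ik}(S\cap O_k)$ for arbitrary matroid rank
functions $r_{ik}$.

\begin{theorem}\label{thm:profile}
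If a profile of submodular valuations is aligned, then every clean MNW allocation
of every derived instance is EF1. Otherwise, MNW has linear envy on the instances
derived from the valuations of some two agents. If the profile is
rational-valued, then so does every welfare ordering.
\end{theorem}

\begin{proof}
Suppose that the profile is aligned. Let $A$ be a clean MNW allocation of a
derived instance with valuations $f_1,\dots,f_n$; these are submodular. Suppose
that $f_i(A_j)>f_i(A_i)$. We may assume $|A_j|\ge2$, since otherwise EF1 is
immediate for this pair. Write $x=f_i(A_i)$ and $y=f_j(A_j)$.

Let $P=\{e\in A_j: f_i(e)>0\}$. Since $A_j$ is clean, the original $o$ of each
$e\in P$ is contested by $i$ and $j$. Put $c_e=v_i(o)$ and $b_e=v_j(o)$.
Alignment, applied to both agents, gives
\[
f_i(e)=c_e,\qquad f_i(A_i+e)-x\in\{0,c_e\},\qquad y-f_j(A_j-e)=b_e .
\]
Some item of $P$ has positive marginal gain for $i$ on $A_i$, since otherwise
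submodularity gives $f_i(A_j)\le f_i(A_i\cup A_j)=x$. (This is the
transferability property of \cite{BCIZ}.) Among these items, let $z$ maximize
$c_z/b_z$. By alignment, every item of $P$ with zero marginal gain has the
smallest possible ratio. Thus $c_e/b_e\le c_z/b_z$ for \emph{all} $e\in P$.

By submodularity and cleanness, $y-b_z=f_j(A_j-z)$ is positive and is at least
$\sum_{e\in P-z}b_e$. Moving $z$ to agent $i$ therefore leaves both agents with
positive utility. Since $A$ is MNW, we must have $x>0$ and
$(x+c_z)(y-b_z)\le xy$, that is, $c_z(y-b_z)\le b_zx$. Consequently,
\[
f_i(A_j-z)\le\sum_{e\in P-z}c_e\le\frac{c_z}{b_z}\sum_{e\in P-z}b_e
\le\frac{c_z}{b_z}(y-b_z)\le x,
\]
and $A$ is EF1.

Now suppose that alignment fails at $i,j,o,S$, and let
$d=\Delta_i(S;o)<v_i(o)$. If $d>0$, put $c=d$ and $b=v_j(o)$. If $d=0$, choose a
contested item $o'$ whose ratio is smaller than that of $o$, and put $c=v_i(o')$
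and $b=v_j(o')$. In both cases
\begin{equation}\label{eq:ratio}
\frac dc\ \le\ \frac{v_j(o)}b\ <\ \frac{v_i(o)}c .
\end{equation}
Let $G$ have item set $S+o$. Let $g_1$ be the restriction of $v_i/c$, and let
agent $2$ value only $o$, at $v_j(o)/b$. By the first inequality in
\eqref{eq:ratio}, giving $S$ to agent $1$ and $o$ to agent $2$ is utilitarian
optimal. Every distinguished allocation therefore gives $o$ to agent $2$. By the
second inequality, $G$ is a seed.

After multiplication by $c$ and $b$, every extension of $G$ is derived from
$(v_i,v_j)$. If $d>0$, its extra items are copies of $o$, for which agent $i$ uses
the contraction by $S$. If $d=0$, they are copies of $o'$.
Lemma~\ref{lem:amplify} completes the proof.
\end{proof}

\subsection{Closed Classes}\label{sec:closed}
Closed classes allow renaming but not contraction, so we need different seeds.
We construct them for subadditive valuations, which we will also need in
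Section~\ref{sec:beyond}. Call $w$ a \emph{rank valuation} if there are
$\lambda>0$ and a non-empty family $\calI$ of bundles, closed under taking
subsets, such that
\[
w(S)=\lambda\cdot\max\{\,|I| : I\subseteq S,\ I\in\calI\,\}.
\]
Its marginal gains lie in $\{0,\lambda\}$, and its clean bundles are exactly the
members of $\calI$.

\begin{lemma}\label{lem:rank}
Let $\calV$ be a closed class of subadditive valuations. Suppose that some
$u\in\calV$ is not additive and some $w\in\calV$ (possibly $w=u$) is not a rank
valuation. Then MNW has linear envy on $\calV$. If $\calV$ is rational, then so
does every welfare ordering.
\end{lemma}

\begin{proof}
Choose an inclusion-minimal set $C$ with $u(C)\ne\sum_{o\in C}u(o)$, and put
$\delta=\sum_{o\in C}u(o)-u(C)$. Subadditivity gives $\delta>0$. By minimality,
the marginal gain of $o\in C$ on $C-o$ is $u(o)-\delta$, so $u(o)\ge\delta$.

\smallskip
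\emph{Case 1: $u(o)>\delta$ for every $o\in C$.} Take the items of $C$ and, for
each $o\in C$, a fresh copy $P_o$ of $C-o$. Agent $2$ has valuation $u$ on $C$,
and the other items are null for her. Agent $1$ has the direct sum, over
$o\in C$, of a copy of $u|_C$ on $P_o+o$. Write $U=\sum_{o\in C}u(C-o)$.

Giving $C$ to agent $2$ and everything else to agent $1$ yields total utility
$U+\sum_{o\in C}u(o)-\delta$. If the set $T$ of items of $C$ that agent $2$ does
not receive is non-empty, the total is at most
\[
U+\sum_{o\in T}\bigl(u(o)-\delta\bigr)+\sum_{o\in C\setminus T}u(o)
=U+\sum_{o\in C}u(o)-|T|\delta .
\]
So the first allocation is utilitarian optimal. Since $C$ is clean in this case,
every distinguished allocation gives all of $C$ to agent $2$. Agent $1$ values
$C$ at $\sum_{o\in C}u(o)>u(C)$, so the instance is a seed.

It remains a seed when both valuations are divided by $c=b=u(o)$, for any fixed
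$o\in C$. Its extensions, scaled back, have valuations built from $u$, and
Lemma~\ref{lem:amplify} applies.

\smallskip
\emph{Case 2: $u(o^*)=\delta$ for some $o^*\in C$.} Put $Z=C-o^*$ and
$c=u(o^*)>0$, so that $u(Z+o^*)=u(Z)$. Let $b$ be the largest value of a single
item under $w$. By subadditivity $w(S)\le b|S|$ for all $S$, and $b>0$ because the
zero valuation is a rank valuation.

We claim that some clean bundle $S$ has $w(S)<b|S|$. The family
$\calI=\{I:w(I)=b|I|\}$ is closed under taking subsets, since
$w(I)\le w(I-o)+b$. If it contained all clean bundles, then every bundle would
have a subset in $\calI$ of the same value, and $w$ would be a rank valuation.
This proves the claim.

Take the items of $S$ and, for each $o\in S$, a fresh copy $Z_o$ of $Z$. Agent $2$
has valuation $w/b$ on $S$, and the other items are null for her. Agent $1$ has the
direct sum, over $o\in S$, of a copy of $u|_C/c$ on $Z_o+o$, with $o$ in the role
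of $o^*$. Giving $S$ to agent $2$ and everything else to agent $1$ gives each agent
her largest possible utility. As $S$ is clean, every utilitarian optimal
allocation thus gives all of $S$ to agent $2$. Agent $1$ values $S$ at
$|S|>w(S)/b$, so this is a seed.

In its extensions, multiplied by $c$ and $b$, the two valuations are built from
$u$ and from $w$, respectively. Lemma~\ref{lem:amplify} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i), which is due to \cite{CKM,BCIZ}, follows from
Theorem~\ref{thm:profile}. For part (ii), note that a submodular rank valuation is
a scaled matroid rank valuation. So $\calV$ contains a member that is not additive
and a member that is not a rank valuation, and Lemma~\ref{lem:rank} applies.
\end{proof}

Besides MNW, Benabbou et al.\ \cite{BCIZ} study leximin, and the minimization of a
symmetric strictly convex function over utilitarian optimal allocations. For two
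agents, the latter compares utility vectors first by their sum and then by
leximin. For these two objectives, the class of \cite{BCIZ} is the only maximal
one, up to a common scale.

\begin{corollary}\label{cor:leximin}
Let $\calV$ be a rational closed class of submodular valuations, and let $\succ$
be a welfare ordering that refines either of these two objectives. Then $\succ$
guarantees EF$k$ on $\calV$ for some $k$ if and only if there is a single
$\lambda>0$ such that every member of $\calV$ is $\lambda$ times a matroid rank
function.
\end{corollary}

\begin{proof}
For matroid rank valuations, the two objectives have the same optimal
allocations, and the clean ones are EF1 \cite{BCIZ}. Conversely, suppose that two
values $0<c<b$ occur as values of single items in $\calV$. Then $\calV$ contains
the additive instance in which each of $m$ items is worth $c$ to agent $1$ and $b$
to agent $2$. The utilitarian optimum gives agent $1$ nothing, while leximin gives
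agent $2$ only $cm/(b+c)+O(1)$ items. For large $m$, neither is EF$k$. So all
positive values of single items equal one number $\lambda$. In particular, every
additive member of $\calV$ is $\lambda$ times a matroid rank function. The claim
now follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Beyond submodularity}\label{sec:beyond}

\subsection{Subadditive Valuations}
The exchange axiom of a matroid concerns any two independent sets, whereas the
bundles in an allocation are disjoint. This suggests a weaker axiom. Call a rank
valuation with family $\calI$ a \emph{disjoint-exchange rank valuation} if
\begin{quote}
for all \emph{disjoint} $I,J\in\calI$ with $|J|>|I|$, there is an item $o\in J$
with $I+o\in\calI$.
\end{quote}
For rank valuations, this is the transferability property of \cite{BCIZ}, applied
to clean bundles. It is strictly weaker than the matroid axiom. On the items
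$\{1,2,3,4\}$, let $\calI$ consist of $\{1,2,3\}$ and all sets of size at most
two. Disjoint sets with $|J|>|I|$ have $|I|\le1$, so the weaker axiom holds. But
$\{1,4\}$ cannot be extended from $\{1,2,3\}$.

\begin{theorem}\label{thm:subadd}
Let $\calV$ be a closed class of subadditive valuations.
\begin{enumerate}[label=(\roman*)]
\item If all members of $\calV$ are additive, or all are disjoint-exchange rank
valuations, then every clean MNW allocation in every instance of $\calV$ is EF1.
\item Otherwise, MNW has linear envy on $\calV$. If $\calV$ is rational, then no
welfare ordering guarantees EF1 on $\calV$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The additive case is covered by Theorem~\ref{thm:main}. For the other case we
follow \cite[Appendix~B]{BCIZ}. Let $A$ be a clean MNW allocation in which EF1
fails for $i$ towards $j$, and let $\lambda_i$ be the scale of $v_i$. For any
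$o\in A_j$,
\[
\lambda_i|A_i|=v_i(A_i)<v_i(A_j-o)\le\lambda_i(|A_j|-1),
\]
so $|A_j|\ge|A_i|+2$. The bundle $A_j$ contains a set that is clean for $i$, larger
than $A_i$, and disjoint from $A_i$. By disjoint exchange, some item of $A_j$ can
be moved to $i$ so that both bundles remain clean. If $A_i=\emptyset$, this
increases the number of agents with positive utility. Otherwise it multiplies the
product of the positive utilities by $(1+1/|A_i|)(1-1/|A_j|)>1$. Both are
contradictions.

(ii) By Lemma~\ref{lem:rank}, we may assume that all members of $\calV$ are rank
valuations. Some $w\in\calV$ then violates disjoint exchange at a pair $I,J$. We
measure both agents' utilities in units of the scale of $w$. Let $s=|I|$, which is
at least $1$, and shrink $J$ so that $|J|=s+1$.

Let $H$ be the instance on $I\cup J$ in which agent $1$ has valuation $w$ and agent
$2$ counts the items of $J$. Both valuations are built from $w$. We have
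$w(I+o)=s$ for every $o\in J$, and each further item adds at most $1$. So if agent
$2$ misses exactly $\ell\ge1$ items of $J$, the utility vector is coordinatewise at
most
\begin{equation}\label{eq:H}
(s+\ell-1,\ s+1-\ell).
\end{equation}
If she misses none, it is at most $(s,s+1)$, and this vector is feasible.

Since $\ell\le s+1$, every feasible vector of $H$ satisfies
$(s+1)x+sy\le2s(s+1)$. In $t$ disjoint copies of $H$, the inequality of arithmetic
and geometric means therefore shows that $(ts,\,t(s+1))$ is the only MNW vector.
To realize it, agent $2$ must hold every copy of $J$, so agent $1$ has envy at
least $t$. Thus MNW has linear envy.

Suppose that $\succ$ guarantees EF1. Consider the additive instance with $4s+1$
items, each worth $1$ to both agents. Its optimal vector $z$ is the greatest
non-negative integer vector with sum at most $4s+1$. By Pareto optimality and EF1,
$z$ is $(2s,2s+1)$ or $(2s+1,2s)$. Assume the former; in the other case, exchange
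the roles of the agents in $H$. In two copies of $H$, the vector $(2s,2s+2)$ is
feasible and dominates $z$. By \eqref{eq:H}, every other feasible vector has sum at
most $4s+1$. So $(2s,2s+2)$ is optimal. It gives agent $1$ envy at least $2$, which
contradicts EF1.
\end{proof}

\begin{remark}
In the last sentence of Theorem~\ref{thm:subadd}, EF1 cannot be replaced by EF$k$
for arbitrary $k$. Let all valuations be built from one rank valuation on $d$
items, and let $A$ be a clean leximin allocation. If $i$ envies $j$, then in some
summand of $v_i$ she prefers the part held by $j$ to her own part. Taking that part
raises her utility and costs $j$ at most $d$ items. Leximin optimality gives
$|A_j|-d\le|A_i|$, so $A$ is EF$d$. \hfill$\blacklozenge$
\end{remark}

\subsection{Arbitrary Monotone Valuations}
We finally allow arbitrary complementarities, and assume in return that the class
is closed under contraction.

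\begin{theorem}\label{thm:monotone}
Let $\calV$ be a closed class that is also closed under contraction. Suppose that
some member of $\calV$ is not additive and some member is not a scaled matroid
rank valuation. Then $\calV$ has two-agent instances with arbitrarily large $m$ in
which every MNW allocation leaves envy of $\Omega(\sqrt m)$ items. If $\calV$ is
rational, then no welfare ordering guarantees EF$k$ on $\calV$ for any $k$.
\end{theorem}

If all members are submodular, this follows from Theorem~\ref{thm:main}.
Otherwise, some $v\in\calV$ satisfies $v(S+a+b)+v(S)>v(S+a)+v(S+b)$ for a set $S$
and distinct items $a,b\notin S$. Contracting by $S$ and restricting to $\{a,b\}$
gives a valuation $h\in\calV$ with
\[
h(a)=\alpha,\qquad h(b)=\beta,\qquad h(\{a,b\})=\tau:=\alpha+\beta+\gamma,
\]
where $\alpha,\beta\ge0$ and $\gamma>0$. Call a copy of $h$ a \emph{pair}. Call a
single item of value $\alpha$, $\beta$, $\alpha+\gamma$ or $\beta+\gamma$ a
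\emph{coin}. Coins are minors of $h$, so every direct sum of pairs, coins and null
items lies in $\calV$. Its marginal gains are at most $\tau$.

We use two constructions on items $a_1,b_1,\dots,a_L,b_L$, where $L\ge2$. In both,
agent $1$ has the pairs $\{a_\ell,b_\ell\}$ for $\ell\le L$, and agent $2$ has the
pairs $\{b_\ell,a_{\ell+1}\}$ for $\ell<L$. In a \emph{ring} of length $L$, agent
$2$ also has the pair $\{b_L,a_1\}$. In a \emph{chain} of length $L$, she instead
values $a_1$ and $b_L$ as coins worth $\alpha+\gamma$ and $\beta+\gamma$.

\begin{lemma}\label{lem:ring}
A ring is worth $L\tau$ to each agent, and yields total utility at most
$L\tau-\gamma$ unless one agent receives all of it. A chain is worth $L\tau$ to
agent $1$ and $L\tau+\gamma$ to agent $2$, and yields total utility at most $L\tau$
unless agent $2$ receives all of it.
\end{lemma}

\begin{proof}
The values of a whole ring or chain are immediate. Call a summand of an agent's
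valuation \emph{complete} if she receives all its items. The total utility is at
most $L(\alpha+\beta)$ plus $\gamma$ times the number of complete summands. Two
overlapping summands cannot both be complete. In a ring, the overlap graph is a
cycle on $2L$ vertices. Its only independent sets of size at least $L$ are the two
agents' sets of summands. In a chain, the overlap graph is a path on $2L+1$
vertices. Its only independent set of size more than $L$ is agent $2$'s set of
summands.
\end{proof}

Rings force a fair rule to give up $\gamma$ in total utility in order to avoid a
large inequality. Chains force it to accept a large inequality for a gain of at
most $\gamma$. No ordering can do both.

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
\emph{Nash welfare.} Let $d=\lfloor\sqrt{\gamma L/\tau}\rfloor<L$. Take a ring of
length $L$, and $L-d$ further pairs that only agent $1$ values. Put
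$s=(2L-d)\tau$. Giving the ring to agent $2$ and the other pairs to agent $1$
yields the product $(s^2-d^2\tau^2)/4$. Giving the ring to agent $1$ yields the
product $0$. By Lemma~\ref{lem:ring}, if neither agent receives the whole ring, the
product is at most $(s-\gamma)^2/4$. Since
\[
d^2\tau^2\le\gamma L\tau<\gamma(2s-\gamma),
\]
every MNW allocation gives the ring to agent $2$. Agent $1$ then has envy $d\tau$,
so at least $d=\Omega(\sqrt m)$ items must be removed.

\smallskip
\emph{An arbitrary ordering.} Let $\calV$ be rational, and suppose that $\succ$
guarantees EF$k$. Choose the unit of utility so that $\alpha,\beta,\gamma$ are
integers with greatest common divisor $1$. Let $\bbS$ be the set of all sums of
coin values, including $0$. There is an integer $F$ such that $\bbS$ contains every
integer that is at least $F$. All utilities in the instances below lie in $\bbS$,
and each instance has a $\succ$-optimal allocation with envy at most $K=k\tau$.

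For an integer $s\ge0$, let $z_s$ be the $\succ$-greatest vector of $\bbS^2$ with
sum at most $s$. Clearly $z_s\succeq z_{s'}$ when $s\ge s'$.

\smallskip
\emph{Step 1: for large $s$, the vector $z_s$ has sum $s$ and its coordinates
differ by at most $K$.}
Let $p=\alpha+\gamma\ge1$. Every element of $\bbS$ can be paid using fewer than $p$
coins of each value other than $p$, because $p$ coins of value $e$ can be replaced
by $e$ coins of value $p$. For large $s$, take $p$ coins of each value, and pay the
remainder of $s$ in this way. All but a bounded amount of the resulting collection
is in coins of value $p$. So, for large $s$, every $y\in\bbS$ with $y\le s/2$ is the
total of a subcollection.

Let $C_s$ be the instance in which both agents value these coins additively. Every
vector of $\bbS^2$ with sum at most $s$ is coordinatewise at most a feasible vector
of $C_s$: pay the smaller coordinate exactly, and give the other agent the rest.
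Thus $z_s$ is the optimal vector of $C_s$ and has sum $s$. The valuations are
identical, so the difference of its coordinates is an envy and is at most $K$.

\smallskip
\emph{Step 2: if $(x,y)\in\bbS^2$ and $y-x\ge D:=K+2(F+\tau)$, then
$z_{x+y-\gamma}\succ(x,y)$.}
Take a ring of length $L=\lfloor(y-F)/\tau\rfloor\ge2$, so that
$F\le y-L\tau<F+\tau$. Add coins of total value $x$ that only agent $1$ values, and
coins of total value $y-L\tau$ that only agent $2$ values. Then $(x,y)$ is feasible.

If agent $2$ receives the whole ring, agent $1$ has envy at least $L\tau-x>K$. If
agent $1$ receives it, agent $2$ has envy at least $L\tau-(F+\tau)>K$. By
Lemma~\ref{lem:ring}, the optimal vector therefore has sum at most $x+y-\gamma$. It
is strictly preferred to $(x,y)$, and hence so is $z_{x+y-\gamma}$.

\smallskip
\emph{Step 3: a contradiction.}
Fix $s_0\ge2F+K$ large enough for Step~1. The coins of $C_{s_0}$ can then be split
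into any two integer amounts with sum $s_0$ that differ by at most $K$. Let $L$ be a
large multiple of $\gamma$, and put $N=1+2L\tau/\gamma$, so that
\[
X:=(N+1)L\tau=(N-1)(L\tau+\gamma).
\]
Consider the instance consisting of $2N$ chains of length $L$ together with
$C_{s_0}$, and let
\[
s=2X+s_0=2NL\tau+(N-1)\gamma+s_0 .
\]
By Step~1, $z_s$ is feasible: give $N+1$ chains to agent $1$, give $N-1$ chains to
agent $2$, and split the coins suitably. In particular, both coordinates of $z_s$
lie in $[X,X+s_0]$.

Let $A$ be an optimal allocation with envy at most $K$, and let $(x,y)$ be its
utility vector. Since $(x,y)\succeq z_s$, either $(x,y)=z_s$ or $x+y>s$. Let $j$ be
the number of chains that agent $2$ receives in full. Lemma~\ref{lem:ring} gives
\begin{equation}\label{eq:chains}
s\ \le\ x+y\ \le\ 2NL\tau+j\gamma+s_0,
\end{equation}
so $j\ge N-1$. Moreover, $x\le(2N-j)L\tau+s_0$ and $v_1(A_2)\ge jL\tau$. For large
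$L$, the bound on agent $1$'s envy therefore gives $j\le N$.

Suppose that $j=N$. Then $y-x\ge N\gamma-s_0\ge D$ for large $L$, and
$x+y-\gamma\le s$ by \eqref{eq:chains}. Step~2 gives
$z_s\succeq z_{x+y-\gamma}\succ(x,y)$, contradicting optimality.

Suppose that $j=N-1$. Then $x+y=s$ by \eqref{eq:chains}, so $(x,y)=z_s$. The other
$N+1$ chains are worth $X$ to agent $1$ in full, and she obtains at least $X-s_0$
from them. Each incomplete pair costs her at least $\gamma$, so she lacks at most
$2s_0/\gamma$ of their items. Hence
\[
v_2(A_1)-y\ \ge\ (N+1)(L\tau+\gamma)-\frac{2s_0\tau}{\gamma}-(X+s_0)
\ =\ 2(L\tau+\gamma)-\frac{2s_0\tau}{\gamma}-s_0 .
\]
For large $L$ this exceeds $K$, which is again a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}
We have shown that the additive and the scaled matroid rank valuations are the two
maximal closed submodular classes on which Nash welfare yields EF1. With rational
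values, no other welfare ordering reaches any further, even if a sublinear number
of items of envy is tolerated. For the groups with assignment valuations studied in
\cite{BCIZ}, the consequence is immediate. If members' weights may be $0$, $1$ or
$1+\epsilon$ for some rational $\epsilon>0$, the class is closed and lies in neither
maximal class, so every welfare ordering has linear envy. We close with the limits
of these results.

\paragraph{Rules that inspect envy.}
Our lower bounds concern rules that select a utility vector by a fixed ordering.
They do not cover rules that choose between different utility vectors by examining
envy, as the envy-induced transfers of \cite{BCIZ} do. In particular, they do not
decide for which classes EF1 is compatible with Pareto optimality, or whether
assignment valuations always admit a non-wasteful EF1 allocation.

\paragraph{Weaker assumptions.}
We have not classified the closed classes that are neither subadditive nor closed
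under contraction. For arbitrary orderings, our proofs use rational values to place
the utility vectors of different instances in a common lattice, and we make no claim
without this assumption. The results on MNW hold for real values.

\paragraph{Quantitative guarantees.}
The constant in our linear lower bound depends on the class. It would be
interesting to determine, for a given closed class, the best multiplicative
approximation of EF1 that a welfare ordering can guarantee, and whether Nash welfare
always attains it.

\end{document}
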